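# A Short Proof of the Approximation Guarantee for Directional Wireless Charger Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—The PLOT problem asks for positions and orientations of $M$ directional chargers, anywhere in the plane, that maximize the expected charging utility at $N$ given points. Dai, Wang, Liu, Ma, and Chen stated a $1-1/e-\epsilon$ approximation with running time $O(M\epsilon^{-4}N^4+M\epsilon^{-3}N^5)$. We give a short, self-contained proof of this guarantee using a streamlined version of their algorithm. First, expected utility is concave in the receiving angle, which bounds the error of sampling device orientations. Second, a charger with one sector edge passing through a fixed input point is determined by its position, so candidates can be read off from a few lines and circles. Third, greedy selection is applied to these candidates. With the physical parameters fixed and real operations at unit cost, the running time improves to $O(M\epsilon^{-3}N^4)$.**

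## I. Introduction

In directional wireless power transfer, a device harvests energy only when it and the charger lie in each other's antenna sectors. Dai *et al.* [1] formalized the resulting placement problem as PLOT. Devices appear at known points with uniformly random orientations, and a fixed number of chargers must be positioned and aimed to maximize the expected utility. Their main result, Theorem 4.5, is a polynomial-time $1-1/e-\epsilon$ approximation.

A proof faces two challenges. The first is that the objective integrates over device orientations. In [1], the integral is replaced by a sum, and the optima of four problems are compared. This leaves an additive error, which is made relative by constructing a baseline placement. The second challenge is that there are infinitely many ways to place a charger. In [1], the plane is cut into subareas, and each is handled through three transformations and a three-case analysis.

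We meet each challenge with one observation. For the first, *the expected utility of any fixed placement is a concave function of the receiving angle*. Sampling orientations is no worse than changing this angle slightly, so it causes a small relative error for all placements at once. No auxiliary optimum or baseline is needed, and $O(1/\epsilon)$ samples per point replace $\Theta(N/\epsilon)$. For the second, we *fix an input point on the edge of the charger's sector before cutting the plane*. The charger's effect then depends only on which side of certain lines and circles it lies, so subareas never need to be constructed.

The whole proof consists of three lemmas and invokes no result of [1]. It gives the same ratio in less time, for all charging and receiving angles. Our algorithm retains the power rounding, orientation sampling, and greedy selection of [1]. It generates candidates differently and may select one more than once. Section V shows that the original parameter values can also be kept within the original time bound.

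## II. Related Work

**Wireless charger placement.** The closest work is [1], from which we take the model, the power rounding, and the plan of discretizing and then selecting greedily. That paper has a journal version [2], and heterogeneous chargers with obstacles are studied in [3]. We have not examined the full texts of [2] and [3]; our comparisons refer to [1].

**Geometric placement.** Keeping an input point on the boundary of a moving shape is a classical way to remove a degree of freedom. Dickerson and Scharstein [4] use it for convex polygons. It also appears within each subarea in the proof of Theorem 4.4 of [1], as do the lines and circles through pairs of points that we use below.

**Submodularity.** Our greedy analysis is that of Nemhauser, Wolsey, and Fisher [5]. Our concavity argument adapts the standard reason that the block entropy of a stationary process is concave in the block length [6, Ch. 4]: diminishing returns combined with shift invariance. We know of no earlier use of it for charger placement.

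## III. Problem Formulation

### A. Network Model and Charging Model

Identify the plane with $\mathbb C$, and let $O=\{o_1,\dots,o_N\}$ be the given points. The closed wedge with direction $\theta$ and angle $A\in(0,2\pi]$ is
$$W(\theta,A)=\{z:\operatorname{Re}(ze^{-i\theta})\ge |z|\cos(A/2)\}.$$
Its *clockwise edge* is the ray in direction $\theta-A/2$.

A *strategy* $\sigma=\langle s,\theta\rangle$ specifies a charger's position and orientation, both unrestricted. Let $p(d)=\alpha/(d+\beta)^2$ for $0\le d\le D$, and $p(d)=0$ for $d>D$. A device at $o$ with orientation $\phi$ receives the power
$$P(\sigma,o,\phi)=\begin{cases}p(|s-o|),& o-s\in W(\theta,A_s)\text{ and } s-o\in W(\phi,A_o),\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
Here $\alpha,\beta,D>0$, and $A_s,A_o\in(0,2\pi]$ are the charging and receiving angles. Powers from different chargers add.

### B. Charging Utility Model

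The utility of power $x$ is $\mathcal U(x)=c_u\min\{x,P_{th}\}$, where $c_u,P_{th}>0$. We use only that $\mathcal U$ is nondecreasing and concave, with $\mathcal U(0)=0$.

### C. Problem Formulation

A *placement* is a finite multiset $X$ of strategies. PLOT is the problem
$$\textbf{(P1)}\qquad \max_{|X|=M}\ F(X)=\frac1{2\pi N}\sum_{j=1}^N\int_0^{2\pi}\mathcal U\Big(\sum_{\sigma\in X}P(\sigma,o_j,\phi)\Big)d\phi .$$

If all points coincide, then by (1) it is optimal to put every charger there. We therefore assume that $O$ contains two distinct points.

As in [1], asymptotic bounds treat the physical parameters as constants. Arithmetic, comparisons, square roots, and trigonometric functions and their inverses have unit cost.

## IV. Solution

We first replace $F$ by a finite sum $f$. We then build a finite list of strategies that loses nothing with respect to $f$, and select from it greedily. Throughout, $0<\epsilon<1$ and $\eta=\epsilon/2$.

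### A. Discretization

*1) Charging Power Approximation:* Let $l_k=\min\{D,\ \beta((1+\eta)^{k/2}-1)\}$ for $k\ge0$, and let $K=O(1/\epsilon)$ be the first index with $l_K=D$. For $d\le D$, put $\widetilde p(d)=p(l_k)$, where $k\ge1$ is the least index with $d\le l_k$. For $d>D$, put $\widetilde p(d)=0$. Define $\widetilde P$ by (1) with $\widetilde p$ in place of $p$. Since $(l_k+\beta)^2\le(1+\eta)(l_{k-1}+\beta)^2$,
$$P/(1+\eta)\le\widetilde P\le P.\tag{2}$$

*2) Charging Utility Approximation:* Take an integer $Q\ge 2\pi/(\eta A_o)$, by default the smallest one, and put $\Delta=2\pi/Q$. Thus $\Delta\le\eta A_o<\pi$. The *sampled devices* are the $NQ$ pairs $(o_j,q\Delta)$, and their average utility is
$$f(X)=\frac1{NQ}\sum_{j=1}^N\sum_{q=1}^Q\mathcal U\Big(\sum_{\sigma\in X}\widetilde P(\sigma,o_j,q\Delta)\Big).$$

***Lemma 4.1:*** Every placement $X$ satisfies
$$\frac{1-\eta}{1+\eta}\,F(X)\le f(X)\le(1+\eta)F(X).$$

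*Proof:* We have $\mathcal U(\lambda x)\ge\lambda\,\mathcal U(x)$ for $0\le\lambda\le1$. So by (2), rounding the power never raises a utility and lowers it by a factor of at most $1+\eta$. It remains to show that, with exact powers, the sampled average at each point $o$ lies between $1-\eta$ and $1+\eta$ times the true average. If $A_o=2\pi$, orientation is irrelevant and the two are equal. Assume $A_o<2\pi$.

For every charger at a position $s\ne o$ whose wedge contains $o$, put mass $p(|s-o|)$ at each real number in $\arg(s-o)+2\pi\mathbb Z$. For a closed interval $I$, let $m(I)$ be the mass in $I$, plus $p(0)$ for each charger located at $o$. A device with orientation $\phi$ receives exactly $m([\phi-A_o/2,\phi+A_o/2])$. For $A\ge0$, define
$$G(A)=\frac1{2\pi}\int_0^{2\pi}\mathcal U\big(m([x,x+A])\big)\,dx .$$
By periodicity, shifting the interval by a constant does not change this integral. In particular, the true average is $G(A_o)$.

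We claim that $G$ is concave. For $0\le t\le A$, let $I=[x,x+A]$ and $J=I+t$. The numbers $m(I)$ and $m(J)$ lie between $m(I\cap J)$ and $m(I\cup J)$, and the two pairs have the same sum. Concavity of $\mathcal U$ gives
$$\mathcal U(m(I\cap J))+\mathcal U(m(I\cup J))\le\mathcal U(m(I))+\mathcal U(m(J)).$$
Averaging over $x$ yields $G(A-t)+G(A+t)\le2G(A)$. Since $G$ is continuous by bounded convergence, it is concave. As $G(0)\ge0$, the ratio $G(A)/A$ is nonincreasing.

If $|\phi-q\Delta|\le\Delta/2$, the interval of length $A_o$ centered at $q\Delta$ is nested between the intervals of lengths $A_o-\Delta$ and $A_o+\Delta$ centered at $\phi$. Integrating over these $\phi$ and summing over $q$, we find that the sampled average $S$ satisfies
$$\Big(1-\frac{\Delta}{A_o}\Big)G(A_o)\le G(A_o-\Delta)\le S\le G(A_o+\Delta)\le\Big(1+\frac{\Delta}{A_o}\Big)G(A_o).$$
Since $\Delta/A_o\le\eta$, the lemma follows. ■

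### B. Candidate Strategy Extraction

*1) Preliminaries:* One strategy *dominates* another if it gives every sampled device at least as much rounded power. For $a\in O$ and $s\ne a$, the strategy at $s$ with *anchor* $a$ is
$$\sigma_a(s)=\langle s,\ \arg(a-s)+A_s/2\rangle .$$
Its clockwise edge passes through $a$.

The *tests* for anchor $a$ are the following functions of $s$, for all $o\in O$:
$$\begin{aligned}
&|s-o|^2-l_k^2, && 1\le k\le K;\\
&\operatorname{Im}\big((s-o)\,e^{-i(q\Delta\pm A_o/2)}\big), && 1\le q\le Q;\\
&\operatorname{Im}\big((o-s)\,\overline{(a-s)}\,e^{-i\tau}\big), && \tau\in\{0,A_s\},\ o\ne a.
\end{aligned}$$

*The signs ($+$, $0$, or $-$) of the tests determine the rounded power that $\sigma_a(s)$ gives to each sampled device.* To see this, note that $W(\theta,A)$ is the intersection (if $A\le\pi$) or union (if $A>\pi$) of two closed half-planes bounded by the lines of its edges. Whether it contains $z$ is therefore decided by the signs of $\operatorname{Im}(ze^{-i(\theta\pm A/2)})$. So the first row determines $\widetilde p(|s-o|)$, the second determines whether each device faces the charger, and the third determines whether the charger faces $o$. The charger always faces $a$.

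*The zero set of each test is a line or a circle.* This is clear for the first two rows. A test in the third row equals $-|s|^2\sin\tau$ plus a real affine function of $s$, and it vanishes at $a$ and $o$. If $\sin\tau\neq0$, its zero set is a circle through these points. Otherwise the test is $\pm\operatorname{Im}((o-s)\overline{(a-s)})$, whose zero set is the line through them.

Let $\mathcal C_a$ be the set of these curves. Call a point a *vertex* if it lies on two distinct curves of $\mathcal C_a$. Every point of $O$ is a vertex, by the second row and $0<\Delta<\pi$.

*2) Extraction:* Candidates are taken directly from the curves.

> **Algorithm 1: Candidate Extraction**
>
> **Input:** The points $O$. **Output:** A list $\Gamma$ of strategies.
>
> For each anchor $a\in O$:
> 1. Mark all vertices of $\mathcal C_a$.
> 2. The vertices cut each curve into open pieces. Mark one point in each piece.
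> 3. Add $\sigma_a(s)$ to $\Gamma$ for each marked point $s\ne a$.

***Lemma 4.2:*** Every strategy is dominated by a member of $\Gamma$.

*Proof:* Given $\langle s,\theta\rangle$, rotate it counterclockwise, possibly by zero, until its clockwise edge first contains some $a\in O\setminus\{s\}$. Points can leave the wedge only across that edge, so $\sigma_a(s)$ dominates $\langle s,\theta\rangle$. Keep the anchor $a$ from now on.

If $s$ lies on no curve of $\mathcal C_a$, choose a segment from $s$ to a curve that avoids the finite set $O$. Move $s$ along it until it first meets a curve. Before that moment no test changes sign, so the rounded powers are constant. They cannot drop at that moment, because $\sigma_a$ is continuous away from $a$, and the wedge conditions and the conditions $|s-o|\le l_k$ are all closed.

Now $s$ lies on a curve and differs from $a$. If it is a vertex, it is marked. Otherwise, move it to the marked point of its piece. On that piece each test vanishes everywhere or nowhere, so no sign changes, and hence no rounded power changes. ■

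### C. Strategy Selection

Write $X+\gamma$ for $X$ with one more copy of the strategy $\gamma$.

> **Algorithm 2: Greedy Selection**
>
> **Input:** $M$, $\Gamma$, and $f$. **Output:** The placement $X_M$.
>
> 1. Set $X_0=\emptyset$.
> 2. For $t=0,\dots,M-1$, choose $\gamma\in\Gamma$ maximizing $f(X_t+\gamma)$, and set $X_{t+1}=X_t+\gamma$.

***Lemma 4.3:*** For any finite list $\Gamma$ and any multiset $Z$ of $M$ members of $\Gamma$, we have $f(X_M)\ge(1-1/e)f(Z)$.

*Proof:* Since $\mathcal U$ is nondecreasing and concave, all $x,y_1,\dots,y_M\ge0$ satisfy
$$\mathcal U\Big(\sum_r y_r\Big)-\mathcal U(x)\le\mathcal U\Big(x+\sum_r y_r\Big)-\mathcal U(x)\le\sum_r\big(\mathcal U(x+y_r)-\mathcal U(x)\big).$$
Apply this to each sampled device, with $x$ its rounded power from $X_t$ and $y_r$ its rounded power from the $r$th member of $Z$. Averaging gives
$$f(Z)-f(X_t)\le\sum_{\gamma\in Z}\big(f(X_t+\gamma)-f(X_t)\big)\le M\big(f(X_{t+1})-f(X_t)\big).$$
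Thus $f(Z)-f(X_{t+1})\le(1-1/M)(f(Z)-f(X_t))$. Since $f(X_0)=0$, we obtain $f(Z)-f(X_M)\le(1-1/M)^Mf(Z)\le f(Z)/e$. ■

### D. Theoretical Analysis

***Theorem 4.1:*** In the model of Section III, for every $0<\epsilon<1$, Algorithms 1 and 2 return a placement $X$ of $M$ chargers such that
$$F(X)\ge(1-1/e-\epsilon)\,F(Y)$$
for every placement $Y$ of $M$ chargers. With the default $Q$, their running time is $O(M\epsilon^{-3}N^4)$.

*Proof:* By Lemma 4.2, we can replace each member of $Y$ by a candidate that dominates it. The resulting multiset $Z$ has $f(Z)\ge f(Y)$. Lemmas 4.1 and 4.3 give
$$F(X)\ge\frac{f(X)}{1+\eta}\ge\Big(1-\frac1e\Big)\frac{f(Y)}{1+\eta}\ge\Big(1-\frac1e\Big)\frac{1-\eta}{(1+\eta)^2}F(Y).$$
The last fraction is at least $(1-\eta)^3\ge1-3\epsilon/2$. Since $\frac32(1-1/e)<1$, the ratio follows.

Each anchor has at most $n=N(K+2Q+2)=O(N/\epsilon)$ curves, and two distinct curves meet at most twice. Intersecting all pairs and sorting along each curve produces the $O(n^2)$ marked points in $O(n^2\log n)$ time per anchor. Hence $|\Gamma|=O(Nn^2)=O(\epsilon^{-2}N^3)$.

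If we store the current power of each sampled device, one value $f(X_t+\gamma)$ takes $O(N(K+Q))=O(n)$ time. The total is
$$O(Nn^2\log n+M|\Gamma|n)=O(M\epsilon^{-3}N^4).\qquad ■$$

## V. Discussion

**Keeping the original parameters.** Theorem 4.5 of [1] uses the same power rounding, but the finer angular spacing
$$\Delta A_o=\frac{\pi\beta^2P_{th}\,\epsilon}{\alpha N\lceil\pi/A_o\rceil\lceil P_{th}\beta^2/\alpha\rceil}\le\frac{\epsilon A_o}{N}\le\eta A_o .$$
To keep it, define $f$ with $Q=\lceil2\pi/\Delta A_o\rceil=O(N/\epsilon)$. Run Algorithm 2 with this $f$ on the list $\Gamma$ that Algorithm 1 builds for accuracy $\epsilon/20$ with its default spacing.

By Lemmas 4.1 and 4.2 at accuracy $\epsilon/20$, any $Y$ can be replaced by a multiset $Z$ of candidates with $F(Z)\ge(1-\epsilon/40)^3F(Y)$. By Lemmas 4.1 and 4.3 for $f$, the output satisfies $F(X)\ge(1-1/e)(1-\epsilon/2)^3F(Z)$. Since $(\frac32+\frac3{40})(1-1/e)<1$, the ratio is again $1-1/e-\epsilon$. The running time is $O(M|\Gamma|N(K+Q))=O(M\epsilon^{-3}N^5)$, within the bound stated in [1].

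**True and sampled utility.** The final inequality (15) of [1] bounds the *sampled* utility of the output from below. A guarantee for (P1) also requires that sampling not overestimate the true utility by much. The upper bound in Lemma 4.1 supplies this step.

**Repeated strategies.** Algorithm 2 of [1] chooses each candidate at most once. We permit repetition because (P1) does. When $P_{th}$ is large, many chargers of an optimal placement may be dominated by the same candidate.

**Chargers located at input points.** Formula (1), like the formula in [1], lets a charger located exactly at $o_j$ serve every orientation there. The result does not depend on this convention. If such positions are forbidden, delete the corresponding candidates from $\Gamma$. The proof of Lemma 4.2 never moves a charger from outside $O$ into $O$, so Theorem 4.1 still holds. In this variant every charger has an anchor, even when all input points coincide.

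## VI. Conclusion

The $1-1/e-\epsilon$ guarantee for PLOT follows from three elementary facts. Expected utility is concave in the receiving angle, the rounded powers of an anchored charger change only on $O(N/\epsilon)$ lines and circles, and each greedy step closes at least a $1/M$ fraction of the remaining gap. These facts replace the auxiliary problems, baseline placement, and subarea analysis of the original proof, and give a running time of $O(M\epsilon^{-3}N^4)$ for fixed physical parameters.
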